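# The Cost of a Deadline When Minimizing the Probability of Drawdown

Claude

*Autonomous unpublished manuscript*

**Abstract:** A fund invests in a Black-Scholes market and pays out at a rate that is a continuous, non-decreasing function of its value. We assume that there is a finite *safe level*, at which interest covers the payout. The strategy that minimizes the probability of drawdown never reaches that level, and we bound the cost of reaching it by a deadline $T\ge1$. Under every strategy, the probability of suffering drawdown or missing the deadline exceeds the minimum probability of drawdown by at least a constant times $T^{-3/2}e^{-(r+\delta)^2T/(4\delta)}$. Here, $r$ is the interest rate and $\delta$ is half the squared Sharpe ratio. Constant payouts attain this bound up to a constant factor. For continuously differentiable payouts, we find the exact exponential rate of this cost, as well as the exact rate at which the finite-horizon minimum probability of drawdown converges. The two rates can differ.

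## 1. Introduction

We study how quickly a fund can be made safe while keeping its probability of drawdown close to the minimum. *Drawdown* occurs when the fund falls to a given fraction of its running maximum. The fund is *safe* once riskless interest covers its payout.

The problem belongs to the goal-reaching literature that goes back to Dubins and Savage (1965). Pestien and Sudderth (1985) showed that, with unlimited time, a controller should maximize the ratio of drift to variance, and Bäuerle and Bayraktar (2014) gave a pathwise proof. Angoshtari, Bayraktar, and Young (2016a) proved that this rule also minimizes the probability of drawdown for a fund with a general payout function. In their Remark 4.2, they conjecture that the optimally controlled fund never reaches a finite safe level. In their Remark 3.3, they point out that the solution can change with the horizon, as it does for the exponential lifetimes of Chen et al. (2015) and Angoshtari et al. (2016b).

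For a constant payout and a fixed ruin level, Browne (1997) found that the safe level is unattainable under the optimal rule, and he constructed $\varepsilon$-optimal strategies that attain it; see also Duan and Liang (2022). These constructions impose no deadline. Deadlines appear in Kulldorff (1993), Karatzas (1997), and Browne (1999), but without a drawdown barrier or a non-linear payout. We know of no earlier result on how much time near-optimality requires in the drawdown problem.

The conjecture itself has a short proof, which we give in Section 2. Our main results quantify it and apply to all strategies. Assume that the payout $c$ is continuous and non-decreasing and that the safe level $w_s$ is finite. Let $\phi_\infty$ be the minimum probability of drawdown, and let $\underline\phi_T$ be the minimum probability of drawdown by time $T$. Let $\overline\phi_T$ be the minimum probability of failing to reach $w_s$, without drawdown, by time $T$. We prove the following.

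1. For every such payout and all $T\ge1$, we have $\overline\phi_T-\phi_\infty\ge C^{-1}T^{-3/2}e^{-(r+\delta)^2T/(4\delta)}$ (Theorem 3.3). For constant payouts, the reverse inequality holds with another constant (Theorem 4.2). Thus, neither the exponent nor the power of $T$ can be improved.
2. If $c$ is continuously differentiable on $(0,w_s]$, then $\overline\phi_T-\phi_\infty=e^{-\Lambda T+o(T)}$, in which $\Lambda>0$ is an infimum of principal eigenvalues of the optimal diffusion (Theorem 4.4). If $c$ is also convex, then $\Lambda=(a+\delta)^2/(4\delta)$, with $a=r-c'(w_s)$.
3. Under the same differentiability assumption, $\phi_\infty-\underline\phi_T$ decays at the exact exponential rate $\Lambda$ if $a\le\delta$, and $\min(\Lambda,a)$ if $a>\delta$ (Theorem 5.2).

Following the infinite-horizon rule and gambling at the end can be far from optimal. For a payout considered by Angoshtari et al. (2016a), doing so incurs a cost that decays at best polynomially, while the optimal cost decays exponentially (Example 4.1).

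Our strategies adapt the idea of replicating a claim on a set of successful scenarios, as in Browne (1999) and Föllmer and Leukert (1999). The factor $T^{-3/2}$ also appears for American options far from expiry (Chen et al., 2011). Our test function for it is modeled on the Dirichlet heat-kernel barriers used for Fisher-KPP fronts (Hamel et al., 2013).

We proceed as follows. Section 2 sets up the model and expresses the loss from any strategy as a quadratic cost. Section 3 contains a verification lemma and the lower bounds for the deadline problem. Section 4 constructs matching strategies and gives two examples. Section 5 treats the finite-horizon problem.

## 2. Problem statement and preliminary results

In this section, we define the three problems, recall the infinite-horizon solution, and introduce the rate $\Lambda$.

The riskless asset earns interest at the rate $r>0$. The risky asset follows geometric Brownian motion with drift $\mu>r$ and volatility $\sigma>0$. Set
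$$\theta=\frac{\mu-r}{\sigma},\qquad \delta=\frac{\theta^2}{2},\qquad \kappa(z)=c(z)-rz .$$
If the manager holds the amount $\pi_t$ in the risky asset, then the value of the fund satisfies
$$dW_t=-\kappa(W_t)\,dt+\sigma\pi_t\,(dB_t+\theta\,dt),\qquad W_0=w. \tag{2.1}$$
A strategy is *admissible* if it is progressively measurable for a filtration in which $B$ is a Brownian motion, and if $\int_0^t\pi_s^2\,ds<\infty$ almost surely for all $t$.

**Assumption 2.1.** Throughout, $w_s\in(0,\infty)$, and $c$ is continuous and non-decreasing on $(0,w_s]$, with $\kappa>0$ on $(0,w_s)$ and $\kappa(w_s)=0$.

It follows that
$$0<\kappa(z)\le r(w_s-z),\qquad 0<z<w_s. \tag{2.2}$$

Fix $\alpha\in(0,1)$ and an initial state $(w,m)$ with $\alpha m<w\le m$ and $w<w_s$. Let $M_t=\max(m,\sup_{s\le t}W_s)$ and $\bar m=\max(m,w_s)$. Let $\tau_\alpha$ be the first time that $W\le\alpha M$, and let $\tau_s$ be the first time that $W=w_s$. The game ends at $\tau=\tau_\alpha\wedge\tau_s$, and we set the later of the two times equal to $\infty$. Define
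$$\underline\phi_T=\inf_\pi\mathbf P(\tau_\alpha\le T),\qquad \phi_\infty=\inf_\pi\mathbf P(\tau_\alpha<\infty),\qquad \overline\phi_T=\inf_\pi\mathbf P(\tau_s>T).$$
Then, $\underline\phi_T\le\phi_\infty\le\overline\phi_T$. The letter $C$ denotes positive constants that may change from line to line. They may depend on the model, the initial state, and any chosen rates, but not on $T$ or the strategy.

Define
$$U(z)=\int_w^z\frac{dy}{\kappa(y)},\qquad g=e^{-\delta U},\qquad h(z)=\int_z^{w_s}g(y)\,dy,\qquad b=\kappa g,$$
and the operators
$$Df=\kappa f',\qquad Lf=\kappa f'+\frac{\kappa^2}{\delta}f''=\frac{\kappa^2g}{\delta}\Big(\frac{f'}{g}\Big)' .$$
Thus, $D$ is differentiation with respect to $U$, and $Dh=-b$ and $Lh=0$. By (2.2), $U(w_s-)=\infty$.

The following is Theorem 3.1 of Angoshtari et al. (2016a), in our notation.

**Proposition 2.1.** *From a state $(z,n)$ with $m\le n\le\bar m$ and $\alpha n\le z\le n\wedge w_s$, the minimum probability of drawdown is*
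$$\phi(z,n)=1-K(n)\big(h(\alpha n)-h(z)\big),\qquad K(n)=\frac1{h(\alpha\bar m)}\exp\Big(-\int_n^{\bar m}\frac{\alpha g(\alpha y)\,dy}{h(\alpha y)-h(y)}\Big).$$
*It is attained by the feedback strategy $\pi^*(z)=2\kappa(z)/(\mu-r)$.*

In particular, $\phi_\infty=\phi(w,m)<1$, and $K$ is positive and non-decreasing. Under $\pi^*$, the fund follows the diffusion with generator $L$:
$$dY_t=\kappa(Y_t)\big(dt+\sqrt{2/\delta}\,dB_t\big). \tag{2.3}$$
This equation has a unique strong solution inside $(0,w_s)$ because $\kappa$ is continuous, positive, and locally of bounded variation there (Nakao, 1972).

**Remark 2.1.** By (2.2) and Itô's formula, $\ln(w_s-Y_t)$ has bounded drift and volatility. Therefore, $Y$ never reaches $w_s$, which proves the conjecture mentioned in the introduction. $\square$

Starting from $y>p>0$, the process $Y$ hits $p$ with probability $h(y)/h(p)$, and otherwise converges to $w_s$. Because the drawdown level stays between $\alpha n$ and $\alpha\bar m$,
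$$\frac{h(z)}{h(\alpha n)}\le\phi(z,n)\le\frac{h(z)}{h(\alpha\bar m)}. \tag{2.4}$$

For an arbitrary strategy, write $u_t=\pi_t/\pi^*(W_t)$. By Itô's formula, a smooth function $f(t,W_t)$ has drift
$$f_t+u_t^2\,Lf-(u_t-1)^2\,Df. \tag{2.5}$$

**Lemma 2.2.** *For every admissible strategy, $\phi(W_{t\wedge\tau},M_{t\wedge\tau})-A_t$ is a martingale, in which*
$$A_t=\int_0^{t\wedge\tau}K(M_s)\,b(W_s)\,(u_s-1)^2\,ds .$$
*Consequently,*
$$\mathbf P(\tau_s>T)-\phi_\infty=\mathbf E A_T+\mathbf E\big[1-\phi(W_T,M_T);\,\tau>T\big]. \tag{2.6}$$

*Proof.* We have $L\phi=0$ and $D\phi=-Kb$. Also, $\phi_n(n,n)=0$ for $n<w_s$, so Itô's formula has no $dM$ term. By (2.5), the process is a local martingale before $\tau$. Because $\phi$ is bounded and continuous and $A$ is non-decreasing, localization gives $\mathbf EA_\infty\le1$, and the martingale property follows. Finally, $\phi$ equals $1$ at drawdown and $0$ at the safe level, which yields (2.6). $\square$

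For $0<p<q\le w_s$, define
$$\lambda(p,q)=\inf_f\frac{\int_p^q (f')^2g^{-1}\,dz}{\delta\int_p^q f^2\kappa^{-2}g^{-1}\,dz},\qquad \Lambda=\inf_{m\le n\le\bar m}\lambda(\alpha n,\,n\wedge w_s), \tag{2.7}$$
in which $f$ ranges over non-zero Lipschitz functions with compact support in $(p,q)$. We use two standard facts of Sturm-Liouville theory.

- **(E1)** If $q<w_s$, then $L\varphi=-\lambda(p,q)\varphi$ has a solution $\varphi\in C^2[p,q]$ that is positive on $(p,q)$ and zero at both ends.
- **(E2)** If $f\in C^2$ is positive and $Lf\le-\lambda f$ on $(p,q)$, then $\lambda(p,q)\ge\lambda$.

## 3. Lower bounds on the cost of a deadline

In this section, we use only Assumption 2.1. By (2.6), the manager pays both for departing from $\pi^*$ and for being unfinished at time $T$. The following verification lemma bounds the sum of the two costs.

**Lemma 3.1.** *Let $\alpha\max(m,q)\le p<z_0<q\le w_s$, with $z_0\ge w$, and set $\beta=K(m)\,b$. Suppose that $\eta\ge0$ is continuous on $[0,T]\times[p,q]$ and $C^1$ in the interior, and that the following hold for some function $F(t,z)$:*

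*(i) $\eta(t,p)=\eta(t,q)=0$ and $\eta(T,z)\le K(m)(h(p)-h(z))$;*

*(ii) under every strategy, while $W_t\in(p,q)$, the drift of $\eta(t,W_t)$ is at least $\eta_t+u_t^2F-(u_t-1)^2D\eta$;*

*(iii) $|F|+|D\eta|\le\beta/2$ and $\eta_t+F\ge2F^2/\beta$.*

*Then,*
$$\overline\phi_T-\phi_\infty\ge\frac{1-\phi_\infty}{2}\,\min\Big\{1,\ \min_{t\le T}\eta(t,z_0)\Big\}.$$

*Proof.* Fix a strategy. We may assume that $\mathbf P(\tau_s\le T)\ge(1-\phi_\infty)/2$, because otherwise the left side of (2.6) exceeds $(1-\phi_\infty)/2$.

Let $\rho_0$ be the first time that $W=z_0$. The event $G=\{\rho_0<T\wedge\tau\}$ contains $\{\tau_s\le T\}$. On $G$, let $\rho_1$ be the first exit from $(p,q)$ after $\rho_0$. Up to $\rho_1$, we have $\alpha M\le\alpha\max(m,q)\le p$, so $\rho_1\le\tau$.

Write $e=u-1$. Between $\rho_0$ and $\rho_1\wedge T$, the drift of $\eta(t,W_t)+A_t$ is at least
$$\eta_t+F+2eF+e^2(F-D\eta+\beta)\ \ge\ \eta_t+F+2eF+\tfrac12\beta e^2\ \ge\ \eta_t+F-\frac{2F^2}{\beta}\ \ge\ 0 .$$
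By localization and (i),
$$\mathbf E[\eta(\rho_0,z_0);G]\le\mathbf EA_T+\mathbf E[\eta(T,W_T);\,G,\ \rho_1>T].$$
On $G\cap\{\rho_1>T\}$, we have $\tau>T$ and $\eta(T,W_T)\le1-\phi(W_T,M_T)$. The result follows from (2.6). $\square$

**Proposition 3.2.** *For every $\lambda>\Lambda$, there is a $C$ such that $\overline\phi_T-\phi_\infty\ge C^{-1}e^{-\lambda T}$ for all $T>0$.*

*Proof.* By (2.7), there are $n\in[m,\bar m]$ and $\alpha n<p<q_0<n\wedge w_s$ with $\lambda(p,q_0)<\lambda$. Choose $q$ and $z_0$ such that
$$\max(q_0,w)<z_0<q<\min(w_s,\,p/\alpha).$$
Then, $\lambda_1:=\lambda(p,q)<\lambda$. With $\varphi$ from (E1), set $\eta=\varepsilon e^{-\lambda(T-t)}\varphi(z)$ and $F=L\eta=-\lambda_1\eta$. We have $\eta_t+F=(\lambda-\lambda_1)\eta$, and $\beta$ is bounded away from zero on $[p,q]$. Thus, Lemma 3.1 applies for a small $\varepsilon>0$ that is independent of $T$. $\square$

The next bound depends on the payout only through its constant. Set
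$$\nu=\frac{r+\delta}{2},\qquad \Lambda_0=\frac{\nu^2}{\delta}=\frac{(r+\delta)^2}{4\delta}.$$

**Theorem 3.3.** *Under Assumption 2.1, there is a $C$ such that*
$$\overline\phi_T-\phi_\infty\ge C^{-1}\,T^{-3/2}e^{-\Lambda_0T},\qquad T\ge1 .$$

*Proof.* We apply Lemma 3.1 with $p=\max(w,\alpha\bar m)$ and $q=w_s$.

*Step 1: the test function.* Solve $L\varphi=-\Lambda_0\varphi$ with $\varphi(p)=0$ and $\varphi'(p)>0$. The equation reads
$$(\varphi'/g)'=-\delta\Lambda_0\,\varphi/(\kappa^2g),$$
and $\int^{w_s}dz/(\kappa^2g)=\infty$ by (2.2). If $\varphi'$ stayed positive, then $\varphi'/g$ would tend to $-\infty$, which is a contradiction. Hence, $\varphi'$ has a first zero $z_0\in(p,w_s)$. Normalize $\varphi(z_0)=1$.

Put $x=(U(z)-U(z_0))^+$, and redefine $\varphi$ on $[z_0,w_s)$ by $\varphi=(1+\nu x)e^{-\nu x}$. Define $v=v(t)\ge1$ by $v+2\sqrt v=T-t+3$, and set
$$\eta(t,z)=\varepsilon\,\varphi(z)\,v^{-3/2}\exp\Big(-\Lambda_0(T-t)+\frac4{\sqrt v}-\frac{\delta x^2}{4v}\Big).$$
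Because $x\to\infty$ as $z\to w_s$, condition (i) holds for small $\varepsilon$.

*Step 2: condition (ii).* For $z<z_0$, take $F=L\eta=-\Lambda_0\eta$. For $z\ge z_0$, we use the monotonicity of $c$. The function $U'=1/\kappa$ is continuous and locally of bounded variation, with $dU'=(r\,dz-dc(z))/\kappa^2$. The Itô-Tanaka formula gives
$$dU(W_t)=\Big(2u_t-1+\frac r\delta u_t^2\Big)dt+u_t\sqrt{2/\delta}\,dB_t-d\Gamma_t .$$
Here, $\Gamma$ is the integral of the local time of $W$ against $dc/(2\kappa^2)$, so it is non-decreasing. Because $\eta_x\le0$, its contribution to $d\eta$ is non-negative. Thus, (ii) holds with
$$F=\frac{\eta_{xx}+2\nu\eta_x}{\delta}=\Big(-\Lambda_0+\frac{\delta x^2}{4v^2}-\frac1{2v}-\frac{\nu x}{(1+\nu x)v}\Big)\eta .$$
Both one-sided $z$-derivatives of $\eta$ vanish at $z_0$, so the junction adds no local-time term.

*Step 3: condition (iii).* Let $\omega=-v'(t)=1/(1+v^{-1/2})$. Then, $\omega\ge1/2$ and $1-\omega=\omega v^{-1/2}$. On both sides of $z_0$,
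$$\frac{\eta_t}{\eta}=\Lambda_0+\omega\Big(\frac3{2v}+\frac2{v^{3/2}}-\frac{\delta x^2}{4v^2}\Big),\qquad \frac F\eta\ge-\Lambda_0+\frac{\delta x^2}{4v^2}-\frac3{2v}.$$
Therefore,
$$\frac{\eta_t+F}{\eta}\ge\frac{2\omega}{v^{3/2}}-\frac{3(1-\omega)}{2v}=\frac{\omega}{2v^{3/2}}\ge\frac1{4v^{3/2}}. \tag{3.1}$$

On $[p,z_0]$, $\beta$ is bounded away from zero, and $\eta+|D\eta|\le C\varepsilon v^{-3/2}$. Hence, (iii) holds there for small $\varepsilon$.

Now let $z\ge z_0$ and $\xi=x/v$. Then, $|F|+|D\eta|\le C(1+\xi)^2\eta$. Because $d(\kappa e^{rU})=e^{rU}dc\ge0$, we have $\beta\ge C^{-1}e^{-2\nu x}$. Completing the square gives
$$\frac\eta\beta\le C\varepsilon\,(1+\xi)\,v^{-1/2}\exp\Big(-2\Lambda_0\sqrt v-\frac{\delta v}{4}\Big(\xi-\frac{2\nu}{\delta}\Big)^2\Big).$$
It follows that $(1+\xi)^4\eta/\beta\le C\varepsilon v^{-3/2}$, uniformly in $\xi\ge0$ and $v\ge1$. Consequently,
$$|F|+|D\eta|\le C\varepsilon\beta,\qquad 2F^2/\beta\le C\varepsilon v^{-3/2}\eta .$$
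By (3.1), condition (iii) holds for a small $\varepsilon$ that is independent of $T$.

Finally, $\eta(t,z_0)\ge\varepsilon(T+3)^{-3/2}e^{-\Lambda_0T}$ for all $t\le T$. $\square$

**Remark 3.1.** For $r=0.02$, $\mu=0.06$, and $\sigma=0.20$, we have $\Lambda_0=0.02$. Under any fixed payout that satisfies Assumption 2.1, a cost of at most $\varepsilon$ therefore requires a deadline of at least $(50-o(1))\ln(1/\varepsilon)$ years as $\varepsilon\to0$. $\square$

## 4. Matching strategies when the payout is continuously differentiable

In this section, we show that the bounds of Section 3 are sharp. From now on, we suppose that $c\in C^1(0,w_s]$, and we write
$$a=-\kappa'(w_s)=r-c'(w_s)\in[0,r].$$

The manager splits the fund into a main account $Y$, which follows $\pi^*$, and a small side account $\Delta$. The side account is invested so as to cover the shortfall $w_s-Y$ by the deadline.

**Lemma 4.1.** *Start the fund from $(z,n)$, with $m\le n\le\bar m$, $p:=\alpha n<z\le n$, and $z<w_s$. Let $Y$ solve (2.3) with $Y_0=y>p$, and let $\rho$ be its hitting time of $p$. Suppose that $N\ge0$ satisfies $dN=-\gamma N\,dt+\zeta\,dB$ on $[0,S\wedge\rho]$, with $\gamma\ge0$. Set $\Delta=N/g(Y)$, and assume that $y+\Delta_0\le z$.*

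*Let $G$ be an event on which $Y+\Delta$ reaches $w_s$ by time $S$ and before $\rho$, and on which, until it does so,*
$$\kappa(Y+\Delta)\le\kappa(Y)+\big(\kappa'(Y)+\gamma\big)\Delta. \tag{4.1}$$
*Then, some admissible strategy satisfies*
$$\mathbf P(\tau_s>S)-\phi(z,n)\le K(\bar m)\big[h(p)\,\mathbf P(G^c)-h(z)\big].$$

*Proof.* Because $Lg=\kappa'g$, we have
$$dg(Y)=g(Y)\big(\kappa'(Y)\,dt-\theta\,dB\big). \tag{4.2}$$
Hence,
$$d\Delta=-\big(\kappa'(Y)+\gamma\big)\Delta\,dt+\Big(\theta\Delta+\frac{\zeta}{g(Y)}\Big)(dB+\theta\,dt).$$
Define $\pi$ by $\sigma\pi=\sigma\pi^*(Y)+\theta\Delta+\zeta/g(Y)$ up to $S\wedge\rho$, and by $\pi=0$ afterwards. Ignore drawdown for the moment, and run $W$ until its exit time $\tau'\ge\tau$ from $(p,w_s)$.

The process $Y+\Delta-W$ is absolutely continuous and starts at a non-positive value. While (4.1) holds, its derivative is at most $\kappa(W)-\kappa(Y+\Delta)$. When $Y+\Delta>W$, this is at most $r(Y+\Delta-W)$. By Gronwall's inequality, $W\ge Y+\Delta$. Thus, on $G$, the process $W$ reaches $w_s$ by time $S$ without touching $p$.

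Apply the proof of Lemma 2.2 to $h(W)$ to obtain
$$\mathbf E\int_0^{S\wedge\tau'}b(W_t)(u_t-1)^2\,dt+\mathbf E\big[h(p)-h(W_S);\,\tau'>S\big]\le h(p)\,\mathbf P(G^c)-h(z).$$
Now write (2.6) for the initial state $(z,n)$ and the deadline $S$. Each term on its right side is at most $K(\bar m)$ times the corresponding term above, because $\tau\le\tau'$, $K(M)\le K(\bar m)$, and $h(\alpha M)\le h(p)$. $\square$

**Theorem 4.2.** *If the payout is constant, then there is a $C$ such that*
$$C^{-1}T^{-3/2}e^{-\Lambda_0T}\le\overline\phi_T-\phi_\infty\le C\,T^{-3/2}e^{-\Lambda_0T},\qquad T\ge1 .$$

*Proof.* By Theorem 3.3, it is enough to prove the upper bound for large $T$. Here, $\kappa(z)=r(w_s-z)$, so (4.1) holds with $\gamma=0$. Also, $(w_s-z)g(z)=(1+\delta/r)h(z)$.

Use Lemma 4.1 with $(z,n)=(w,m)$, $S=T$, and the Brownian martingale
$$N_t=(1+\delta/r)\,h(p)\;\mathbf P\big(T<\rho<\infty\mid\mathcal F^B_t\big).$$
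On $\{\rho>T\}$, we have $N_T=(1+\delta/r)h(Y_T)$; that is, $Y_T+\Delta_T=w_s$. We may therefore take $G=\{\rho=\infty\}$.

The process $U(Y)$ is a Brownian motion with drift $2\nu/\delta$ and variance $2/\delta$ per unit time. With $x=U(y)-U(p)$, the density of $\rho$ is
$$\frac{x\sqrt\delta}{\sqrt{4\pi t^3}}\exp\Big(-\frac{\delta x^2}{4t}-\nu x-\Lambda_0t\Big)\le C\,t^{-3/2}e^{-\Lambda_0t},$$
uniformly in $x>0$. Because $g(y)\ge1$ for $y\le w$, we get $\Delta_0\le C_1T^{-3/2}e^{-\Lambda_0T}$, with $C_1$ independent of $y$. Choose $y=w-C_1T^{-3/2}e^{-\Lambda_0T}$. Lemma 4.1 gives
$$\overline\phi_T-\phi_\infty\le K(\bar m)\big(h(y)-h(w)\big)\le C(w-y).\qquad\square$$

For other payouts, we build the side account from a positive solution of $L\varphi=-\lambda_1\varphi$.

**Lemma 4.3.** *(a) We have $b/h\to a+\delta$ as $z\to w_s$, and $0<\Lambda\le(a+\delta)^2/(4\delta)$. The last inequality is an equality if $c$ is convex.*

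*(b) Let $0<\lambda_1<\Lambda$. There are levels $m=n_0<\dots<n_I$ and solutions $\varphi_0,\dots,\varphi_I$ of $L\varphi=-\lambda_1\varphi$ with the following properties.*

- *$I=0$ if $m\ge w_s$, and $n_I<w_s$ otherwise.*
- *For $i<I$, we have $\varphi_i>0$ on $[\alpha n_i,n_{i+1}]$ and $\varphi_i(n_{i+1})=\varphi_{i+1}(n_{i+1})$.*
- *$\varphi_I(z)\ge(w_s-z)g(z)$ on $[\alpha n_I,w_s)$.*
- *As $z\to w_s$, $-D\varphi_I/\varphi_I$ tends to the smaller root of $\psi^2-(a+\delta)\psi+\delta\lambda_1$.*

*Proof.* By Cauchy's mean value theorem, $b(z)/h(z)=\delta-\kappa'(y)$ for some $y\in(z,w_s)$. Thus, $b/h\to a+\delta$, and $b/h\ge a+\delta$ if $c$ is convex. Because $L\sqrt h=-(b/h)^2\sqrt h/(4\delta)$, fact (E2) gives
$$\Lambda\ge\inf_{[\alpha m,w_s)}\frac{(b/h)^2}{4\delta}>0. \tag{4.3}$$

*Positive solutions.* Take $0<\lambda_1<\lambda_2<\Lambda$ and $n\in[m,\bar m]$, and write $p=\alpha n$ and $q=n\wedge w_s$. Solve $L\tilde\varphi=-\lambda_2\tilde\varphi$ with $\tilde\varphi(p)=0$ and $\tilde\varphi'(p)=1$. This function has no zero in $(p,q]\setminus\{w_s\}$, because such a zero would imply $\lambda(p,q)\le\lambda_2$.

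Let $\varphi$ solve $L\varphi=-\lambda_1\varphi$, with the same value and derivative as $\tilde\varphi$ at an interior point $z_1$. The Wronskian $(\varphi'\tilde\varphi-\varphi\tilde\varphi')/g$ vanishes at $z_1$ and is strictly increasing wherever both functions are positive. Hence, $\varphi/\tilde\varphi$ decreases on $(p,z_1)$ and increases on $(z_1,q)$. The Wronskian is negative at $p$, so $\varphi(p)>0$. Thus, $\varphi$ is positive on a neighborhood of $[p,q]\setminus\{w_s\}$ in $(0,w_s)$.

*The logarithmic derivative.* Let $n=\bar m$, so that $q=w_s$. The function $\psi=-D\varphi/\varphi$ solves
$$D\psi=\psi^2-(\delta-\kappa')\psi+\delta\lambda_1$$
for all large $U$. Let $J(\psi)=\psi^2-(a+\delta)\psi+\delta\lambda_1$. Outside any fixed neighborhood of the real roots of $J$, and for $U$ large, the right side above has the sign of $J(\psi)$ and is at least $|J(\psi)|/2$ in absolute value. Because $\psi$ does not blow up, $J$ has a real root, and $\psi$ converges to a root. In particular, $\lambda_1\le(a+\delta)^2/(4\delta)$. Together with (4.3), this proves (a).

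In the same way, $-D\tilde\varphi/\tilde\varphi$ converges to a root of the quadratic for $\lambda_2$, which lies strictly between the roots of $J$. Because $\varphi/\tilde\varphi$ increases near $w_s$, the limit of $\psi$ is the smaller root of $J$.

*The lower bound on $\varphi$.* Still with $n=\bar m$, let $\chi(z)=(w_s-z)g(z)$. Then,
$$\frac{L\chi}{\chi}=\kappa'+\frac{\kappa}{w_s-z}\longrightarrow0\qquad\text{as }z\to w_s .$$
Thus, $H=(\chi'\varphi-\chi\varphi')/g$ is increasing near $w_s$. Also, $H\le-(w_s-z)\varphi'$ because $\chi'<0$. If $H$ became positive there, then $\varphi'\le-1/(C(w_s-z))$ from that point on, and $\varphi$ would become negative. Hence, $H\le0$ near $w_s$, and $\chi/\varphi$ is bounded.

*The partition.* Let $\varphi_I$ be a large multiple of the solution for $n=\bar m$. If $m<w_s$, choose $n_I$ so close to $w_s$ that $\varphi_I>0$ on $[\alpha n_I,w_s)$. By compactness, finitely many of the solutions for $n\in[m,n_I]$ serve as the remaining $\varphi_i$ on a fine enough partition. Rescale them successively to match their values at the $n_{i+1}$. $\square$

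Define $\Phi(z,n)=\varphi_i(z)$ for $n_i\le n<n_{i+1}$, with $n_{I+1}=\infty$. The process $\Phi(W_t,M_t)$ is continuous, because $W=M$ whenever the index changes.

**Theorem 4.4.** *Under Assumption 2.1, if $c\in C^1(0,w_s]$, then*
$$\lim_{T\to\infty}-\frac1T\ln\big(\overline\phi_T-\phi_\infty\big)=\Lambda .$$

*Proof.* Fix $0<\lambda<\lambda_1<\Lambda$, and apply Lemma 4.3. By Proposition 3.2, it is enough to show that $\overline\phi_T-\phi_\infty\le Ce^{-\lambda T}$.

First, start from $(z,n_I)$, in which $z=n_I$ if $I\ge1$, and $z=w$ if $I=0$. We claim that, for each $S\ge0$, some strategy satisfies
$$\mathbf P(\tau_s>S)-\phi(z,n_I)\le Ce^{-\lambda S}. \tag{4.4}$$
Only large $S$ requires proof. In Lemma 4.1, take
$$\gamma=\lambda_1-\lambda,\qquad N_t=e^{-\lambda(S-t)}\varphi_I(Y_t),\qquad y=z-e^{-\lambda S}\max_{[p,z]}\frac{\varphi_I}{g}.$$
On $\{\rho>S\}$, we have $\Delta_S=\varphi_I(Y_S)/g(Y_S)\ge w_s-Y_S$.

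Choose $d\in(0,w_s-p)$ so that $\kappa'$ varies by at most $\gamma$ on subintervals of $[p,w_s]$ of length $d$. Set $N^*=d\cdot g(w_s-d)$. Suppose that $N<N^*$ and $Y+\Delta\le w_s$. If $Y\ge w_s-d$, then clearly $\Delta\le d$. If $Y<w_s-d$, then $\Delta\le d$ because $g$ is decreasing. In either case, (4.1) holds.

We may therefore take $G=\{\rho=\infty,\ \sup_{t\le S}N_t<N^*\}$. Because $N$ is a non-negative supermartingale up to $\rho$,
$$\mathbf P(G^c)\le\frac{h(y)}{h(p)}+\frac{N_0}{N^*}\le\frac{h(z)}{h(p)}+Ce^{-\lambda S},$$
which proves (4.4).

Now, start from $(w,m)$ and follow $\pi^*$ until the first time $\rho_0$ at which $M\ge n_I$, drawdown occurs, or $t=T$. In the first case, switch to the strategy above with $S=T-\rho_0$. Up to $\rho_0$, the process $\phi(W,M)$ is a martingale, so
$$\mathbf P(\tau_s>T)-\phi_\infty\le C\,\mathbf E\,e^{-\lambda(T-\rho_0)} .$$
Also, up to $\rho_0$, the process $e^{\lambda t}\Phi(W_t,M_t)$ is a supermartingale, and $\Phi$ is bounded away from zero. Hence, $\mathbf Ee^{\lambda\rho_0}\le C$. $\square$

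**Example 4.1.** Let $c(z)=rz+r(w_s-z)^2/(2w_s)$, as in Example 4.1 of Angoshtari et al. (2016a). This payout is convex with $a=0$, so
$$\overline\phi_T-\phi_\infty=e^{-\delta T/4+o(T)}.$$
By contrast, suppose that the manager follows $\pi^*$ until time $T-S$, with $S=o(T)$, and then uses any strategy. We show that, for large $T$,
$$\mathbf P(\tau_s>T)-\phi_\infty\ge C^{-1}T^{-2}e^{-2\delta S}. \tag{4.5}$$

Let $\mathbf Q$ be the measure under which $B_t+\theta t$ is a Brownian motion. Under $\mathbf Q$, the stopped fund is a positive supermartingale. Thus, starting from the value $z$, we have $\mathbf Q(\tau_s>S)\ge1-z/w_s$. By the Cauchy-Schwarz inequality,
$$\mathbf P(\tau_s>S)\ge e^{-2\delta S}(1-z/w_s)^2 .$$
Under $\pi^*$, the process $U(W)$ has drift $1-\kappa'(W)/\delta$ and constant volatility, so $U(W_t)/t\to1$ when there is no drawdown. Hence, with probability bounded away from zero, the game is still running at $T-S$ and $T/2\le U(W_{T-S})\le2T$. On that event, $w_s-W_{T-S}\ge1/(CT)$, while $\phi(W_{T-S},M_{T-S})\le Ce^{-\delta T/2}$ by (2.4). Off that event, the conditional probability of failure is still at least $\phi$. This proves (4.5). $\square$

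**Example 4.2.** The behavior of $c$ near $w_s$ does not determine $\Lambda$. Fix $z_1\in(\alpha m,w_s)$. For small $\varepsilon>0$, let $c$ be smooth and non-decreasing, equal to $rz_1+\varepsilon$ on $(0,z_1]$, and equal to $rw_s$ on $[z_1+\varepsilon^2,w_s]$.

In (2.7), use a fixed $f$ that equals $1$ near $z_1$. The numerator is at most $C/g(z_1)$. The interval $[z_1-\varepsilon,z_1]$ contributes at least $1/(C\varepsilon g(z_1))$ to the denominator, with $C$ independent of $\varepsilon$. Thus, $\Lambda\le C\varepsilon$, even though the payout is constant near the safe level. $\square$

## 5. Minimum probability of drawdown when the horizon is finite

In this section, we ask how far $\phi_\infty$ can be lowered when only drawdowns before time $T$ count. We continue to assume that $c\in C^1(0,w_s]$. We first need convergence without a rate.

**Lemma 5.1.** *For every $\varepsilon'>0$, there is an $S$ such that, for every admissible strategy and every $T$,*
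$$\mathbf P(\tau_\alpha\le T+S\mid\mathcal F_T)\ge\phi(W_T,M_T)-\varepsilon'\qquad\text{on }\{\tau>T\}.$$

*Proof.* By (2.4), there is a $z_2<w_s$ such that $\phi\le\varepsilon'/2$ for $z\ge z_2$. Let $\rho$ be the first time from $T$ onward at which drawdown occurs or $W\ge z_2$. By (2.5), the bounded process $h(W)^2$ has drift
$$2\delta^{-1}b^2u^2+2hb\,(u-1)^2 .$$
On $[\alpha m,z_2]$, this is bounded away from zero, uniformly in $u$. Hence, $\mathbf E[\rho-T\mid\mathcal F_T]\le C$. Because $\phi(W,M)$ is a submartingale, stopping it at $\rho\wedge(T+S)$ gives
$$\phi(W_T,M_T)\le\mathbf P(\tau_\alpha\le T+S\mid\mathcal F_T)+\varepsilon'/2+C/S .\qquad\square$$

**Theorem 5.2.** *Under Assumption 2.1, if $c\in C^1(0,w_s]$ and $a=r-c'(w_s)$, then*
$$\lim_{T\to\infty}-\frac1T\ln\big(\phi_\infty-\underline\phi_T\big)=\Lambda_*:=\begin{cases}\Lambda,& a\le\delta,\\ \min(\Lambda,a),& a>\delta.\end{cases}$$

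*Proof. Step 1: a lower bound on $\underline\phi_T$.* Fix $0<\lambda<\lambda_1<\Lambda_*$, and let $\Phi$ be given by Lemma 4.3. For $t\le T$, define
$$R=\varepsilon e^{-\lambda(T-t)}\,\frac{\Phi(z,n)}{\phi(z,n)},\qquad V=\phi\cdot\big((1-R)^+\big)^2 .$$
We show that $V(t,W_t,M_t)$, stopped at $\tau$, is a submartingale under every strategy if $\varepsilon$ is small.

There is no $dM$ term, because $\phi_n(n,n)=0$. There is no local-time term at $R=1$, because $V$ is $C^1$ there. The drift vanishes on $\{R\ge1\}$. On $\{R<1\}$, put $k=-D\phi/\phi$, $\ell=DR/R$, and $\omega=R/(1-R)$. Direct calculation gives
$$V_t=-2\lambda\phi R(1-R),\qquad LV=2\lambda_1\phi R(1-R)+\frac2\delta\,\phi R^2\ell^2,$$
$$-DV=k\phi(1-R)^2+2\ell\phi R(1-R).$$
By (2.5), the drift is $2\phi R(1-R)$ times
$$-\lambda+u^2P_1+(u-1)^2P_2,\qquad P_1=\lambda_1+\frac{\omega\ell^2}{\delta},\quad P_2=\ell+\frac{k}{2\omega}.$$
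This is non-negative for all $u$ if
$$P_2>0\qquad\text{and}\qquad \frac1{P_1}+\frac1{P_2}\le\frac1\lambda. \tag{5.1}$$

We check (5.1) first near the safe level. By (2.4) and Lemma 4.3, as $z\to w_s$, uniformly in the possible values of $n$, we have $k\to k_0:=a+\delta$ and $\ell\to\ell_0$. Here, $\ell_0$ is the larger root of $J(\psi)=\psi^2-k_0\psi+\delta\lambda_1$. Because $\ell_0>k_0/2$,
$$k_0\ell_0>2\ell_0(k_0-\ell_0)=2\delta\lambda_1 .$$
Also, $\ell_0>\lambda_1$. Indeed, if $a\le\delta$, then $\lambda_1<k_0^2/(4\delta)\le k_0/2$. If $a>\delta$, then $J(\lambda_1)=\lambda_1(\lambda_1-a)<0$.

Thus, there is a $z_1<w_s$, independent of $\varepsilon$, such that $k\ell\ge2\delta\lambda_1$ and $\ell\ge\lambda_1$ for $z\ge z_1$. With $\xi=2\omega\ell/k$, these inequalities give $P_1\ge\lambda_1(1+\xi)$ and $P_2\ge\lambda_1(1+1/\xi)$, which imply (5.1).

For $z\le z_1$, $k$ is bounded away from zero, $\ell$ is bounded, and $R\le C\varepsilon$. Thus, $P_2\to\infty$ uniformly as $\varepsilon\to0$, while $P_1\ge\lambda_1>\lambda$. Hence, (5.1) holds everywhere for a small $\varepsilon$, which we now fix.

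At time $T$, we have $V\le(\phi-\varepsilon\Phi)^+$. Because $\ell_0>0$, the ratio $\Phi/\phi$ tends to $\infty$ as $z\to w_s$, so the right side vanishes near $w_s$. Elsewhere, $\Phi$ is bounded away from zero. Thus, $V(T,\cdot)\le(\phi-\varepsilon')^+$ for some $\varepsilon'>0$ that is independent of $T$. Also, $V\le1$ at drawdown and $V=0$ at the safe level. With $S$ from Lemma 5.1, every strategy satisfies
$$\mathbf P(\tau_\alpha\le T+S)\ge\mathbf E\,V(T\wedge\tau,W_{T\wedge\tau},M_{T\wedge\tau})\ge V(0,w,m)\ge\phi_\infty-2\varepsilon\,\Phi(w,m)\,e^{-\lambda T}.$$
Therefore, $\phi_\infty-\underline\phi_T\le Ce^{-\lambda T}$ for every $\lambda<\Lambda_*$.

*Step 2: the rate $\Lambda$.* By using $\pi^*$, we get
$$\phi_\infty-\underline\phi_T\ge\mathbf E[\phi(W_T,M_T);\,\tau>T].$$
Let $\lambda>\Lambda$, and take $p$, $q$, $z_0$, $\lambda_1$, and $\varphi$ from the proof of Proposition 3.2. With positive probability, $W$ reaches $z_0$ without drawdown by some fixed time. From there, $e^{\lambda_1t}\varphi(W_t)$, stopped on exit from $(p,q)$, is a martingale. Thus, $W$ remains in $(p,q)$ for a further time $T$ with probability at least $e^{-\lambda_1T}\varphi(z_0)/\max\varphi$. While it does so, there is no drawdown, and $\phi\ge h(q)/h(\alpha m)$ by (2.4). Hence, $\phi_\infty-\underline\phi_T\ge C^{-1}e^{-\lambda T}$ for large $T$.

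*Step 3: the rate $a$ when $a>\delta$.* Fix $z_3\in(\max(w,\alpha\bar m),w_s)$. Follow $\pi^*$ until
$$\rho=\inf\{t\ge0:\ U(W_t)-U(z_3)\ge T-t\},$$
and invest nothing in the risky asset afterwards. After $\rho$, $U(W)$ decreases at unit speed, so $W\ge z_3>\alpha\bar m$ until time $T$. Therefore,
$$\phi_\infty-\underline\phi_T\ge\mathbf E[\phi(W_\rho,M_\rho);\,\rho\le T,\ \rho<\tau].$$
The right side involves only the process controlled by $\pi^*$, which we now consider for all time.

Let $\mathbf Q$ be as in Example 4.1. By (4.2), its density at a time $t\le\tau$ is $g(W_t)\exp(-\int_0^t\kappa'(W_s)\,ds)$. By (2.4) and Lemma 4.3(a), $\phi\ge\kappa g/C$. Hence,
$$\phi_\infty-\underline\phi_T\ge C^{-1}\,\mathbf E^{\mathbf Q}\Big[\kappa(W_\rho)\exp\Big(\int_0^\rho\kappa'(W_s)\,ds\Big);\ \rho\le T,\ \rho<\tau\Big]. \tag{5.2}$$

Under $\mathbf Q$, the process $U(W)$ has constant volatility and drift $-1-\kappa'(W)/\delta$. Near $w_s$, this drift tends to $a/\delta-1>0$. Thus, with positive probability, this diffusion avoids drawdown and $W_t\to w_s$.

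Let $\lambda>a$. For some $C_1$, there is then an event of positive $\mathbf Q$-probability, independent of $T$, on which
$$\tau=\infty,\qquad W_t\ge z_3\ \text{ for all }t\ge C_1,\qquad \int_0^t\kappa'(W_s)\,ds\ge-\lambda t-C_1\ \text{ for all }t .$$
On this event, for $T\ge C_1$, we have $\rho\le T$ and $U(W_\rho)=U(z_3)+T-\rho$. Because $D\ln\kappa=\kappa'\to-a$, it follows that $\kappa(W_\rho)\ge C^{-1}e^{-\lambda(T-\rho)}$. Thus, (5.2) gives $\phi_\infty-\underline\phi_T\ge C^{-1}e^{-\lambda T}$. Together, the three steps prove the theorem. $\square$

**Remark 5.1.** For a constant payout, the cost of a deadline decays at the rate $(r+\delta)^2/(4\delta)$ in every market. The gain from a finite horizon decays at that rate if $r\le\delta$, but at the strictly smaller rate $r$ if $r>\delta$. For any continuously differentiable payout with $a\le\delta$, Step 2 shows that $\pi^*$ already achieves the exponential rate of the gain. In that case, no modification of $\pi^*$, including capping the maximum, can improve this rate. $\square$

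**Remark 5.2.** The lower bounds of Section 3 require no smoothness. We do not know whether Theorem 4.4 remains true when $c$ is merely continuous and non-decreasing. $\square$
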